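\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ind}{\mathbf{1}}

\title{A short proof of asymptotic normality for generalized estimating equations with spatial data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof that the grouped generalized estimating equations (GEE) estimator of Lu, Wang and Wooldridge is consistent and asymptotically normal under near-epoch dependence, after correcting some misprints in their statement. The only result on dependent variables that this proof cites is the classical covariance inequality for strong mixing. The mixing rate printed by those authors is weaker than the rate in the central limit theorem they invoke. A separate argument shows exactly when the printed rate is still enough, and a counterexample covers all other cases.

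\textbf{keywords:} generalized estimating equations; spatial dependence; near-epoch dependence; strong mixing; central limit theorem
\end{abstract}

\section{Introduction}

Counts and binary outcomes recorded at nearby locations tend to be correlated, and their joint distribution is rarely known. Quasi-likelihood methods need only a correct conditional mean (Gourieroux et al.\ (1984)), and the GEE method of Liang and Zeger (1986) adds a working covariance matrix to gain efficiency. Lu, Wang and Wooldridge (2018), henceforth LWW, apply this method to spatial data divided into small groups. Their main result, Theorem 2, is the asymptotic normality of the two-step estimator when different groups are dependent. A later version is Wang et al.\ (2024); all our comparisons refer to the 2018 text.

LWW verify near-epoch dependence (NED) and a uniform law of large numbers for each of the objective function, the score and the Hessian. They then cite the central limit theorem (CLT) of Jenish and Prucha (2012). That theorem rests on the CLT for mixing fields of Jenish and Prucha (2009), which extends Bolthausen (1982). In related settings, Kojevnikov et al.\ (2021) prove a CLT under network dependence, and Lu, Wang and Zhang (2026) obtain Berry--Esseen bounds for sequences that are NED on independent innovations.

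We shorten this chain in three places. First, one norm inequality, summed over dyadic radii, reduces the score to bounded functions of finitely many innovations. This replaces the limit theory for NED fields. Second, the CLT for such functions needs only two variance bounds, each obtained by a direct count. The counts do not use the triangle inequality, which can fail for the distance between groups. Third, a single law of large numbers at fixed parameter values serves the whole argument, so no uniform law for the score or the Hessian is needed.

The underlying devices are classical. Approximation by conditional expectations goes back to Ibragimov (1962), and telescoping them is familiar from McLeish (1975). Lemma \ref{bounded}(iii) is a compressed form of the argument of Bolthausen (1982), based on Stein (1972), and ends with a differential equation as in Tikhomirov (1980). The expansion of the estimating equation is standard; see Newey and McFadden (1994).

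The theorem of LWW is false as literally printed, and we list the corrections after the assumptions. The substantial one concerns the mixing rate. Our short proof covers every rate allowed by the CLT that LWW cite. For the slower rates allowed by their printed condition, Theorem \ref{sharp} and Proposition \ref{counter} decide when the conclusion holds. The proof of Theorem \ref{sharp} is more involved, but it is needed only where that CLT does not apply.

Section \ref{method} describes the estimator, and Section \ref{theorems} states the results. The short proof occupies Sections \ref{lemmas}--\ref{proofnormal}. The rest of the Appendix treats the slower mixing rates.

\section{Methodology}\label{method}

\subsection{Notation and definition}

Let $\rho$ be the maximum metric on $\mathbb{R}^d$. The sample is observed on a set $D_n$ of $n$ sites in $D\subset\mathbb{R}^d$.
\begin{itemize}
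\item[A.1)] Distinct sites of $D$ are at distance at least $1$.
\end{itemize}
The set $D_n$ is partitioned into groups $B_1,\dots,B_G$ of fixed size $L$, and $G\to\infty$. The diameters of the groups are unrestricted. We put $\rho(g,h)=\min_{i\in B_g,\,j\in B_h}\rho(i,j)$, and distances between sets are likewise minima. All variables may depend on $n$. We write $|\cdot|$ for Euclidean norm or cardinality, $\|\cdot\|_a$ for the $L_a$ norm, and $C$ for constants that do not depend on $G$ or $g$.

Given an innovation field $\{\varepsilon_i:i\in D_n\}$, let $\F_i(s)=\sigma(\varepsilon_j:\rho(i,j)\le s)$. For a group $g$ and a set $U$ of groups, let $\F_g(s)=\bigvee_{i\in B_g}\F_i(s)$ and $\F_U(s)=\bigvee_{g\in U}\F_g(s)$. The radius $s$ is always a positive integer.

\begin{definition}
For $\sigma$-fields $\mathcal{A},\mathcal{B}$, let $\alpha(\mathcal{A},\mathcal{B})=\sup_{A\in\mathcal{A},B\in\mathcal{B}}|P(A\cap B)-P(A)P(B)|$. The mixing coefficient $\overline\alpha(u,v,r)$ is the supremum of $\alpha(\sigma(\varepsilon_i:i\in I),\sigma(\varepsilon_j:j\in J))$ over $n$ and $I,J\subseteq D_n$ with $|I|\le u$, $|J|\le v$ and $\rho(I,J)\ge r$.
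\end{definition}

\begin{definition}
An array $X=(X_g)$ is $s$-local if every $X_g$ is $\F_g(s)$-measurable.
\end{definition}

\subsection{The generalized estimating equations}

Group $g$ has responses $y_g\in\mathbb{R}^L$ and covariates $x_g$. The mean function $m_g(\theta)$ and the positive definite working covariance $W_g(\theta,\gamma)$ are functions of $x_g$, with $\theta\in\Theta\subset\mathbb{R}^p$ and $\gamma\in\Gamma\subset\mathbb{R}^q$. Only the mean is assumed correct: $u_g=y_g-m_g(\theta^0)$ satisfies $\E(u_g\mid x_g)=0$. Define
\begin{align*}
q_g(\theta,\gamma)&=\{y_g-m_g(\theta)\}^\top W_g^{-1}(\theta,\gamma)\{y_g-m_g(\theta)\},\\
s_g(\theta,\gamma)&=\nabla m_g(\theta)^\top W_g^{-1}(\theta,\gamma)\{y_g-m_g(\theta)\},
\end{align*}
and $h_g=\nabla_\theta s_g$. Their averages over $g$ are $Q_G$, $S_G$ and $H_G$. The scaling constant $M_G$ of LWW does not affect the estimator, and we set it to one. At the true value $(\theta^0,\gamma^0)$ the score is $K_gu_g$, where $K_g=\nabla m_g(\theta^0)^\top W_g^{-1}(\theta^0,\gamma^0)$.

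Given a statistic $\hat\gamma\in\Gamma$, the estimator $\hat\theta$ is a measurable minimizer of $Q_G(\cdot,\hat\gamma)$. This includes both the joint and the two-step minimizer of LWW.

\section{Theorems}\label{theorems}

\subsection{Consistency and normality}

We keep the numbering of LWW. Their A.6) and A.7) are not needed.
\begin{itemize}
\item[A.2)] Each $x_i$ is a component of $\varepsilon_i$. For some $\tau\ge0$,
\[
\|y_i-\E(y_i\mid\F_i(s))\|_4\le C\psi(s),\qquad \overline\alpha(u,v,r)\le(u+v)^\tau\hat\alpha(r),
\]
where $\sum_{s\ge1}s^{d-1}\psi(s)<\infty$ and $\sum_{r\ge1}r^{d-1}\hat\alpha(r)<\infty$.
\item[A.3)] $\Theta\times\Gamma$ is compact.
\item[A.4)] $q_g$, $s_g$ and $h_g$ are measurable, and are Lipschitz in $(\theta,\gamma)$ with a random constant $\Lambda_g$. The average $\bar\Lambda=G^{-1}\sum_g\Lambda_g$ satisfies $\E\bar\Lambda\le C$.
\item[A.5)] $m_g$ and $W_g^{-1}$ are twice continuously differentiable. The suprema over the parameters of the norms of $m_g$, $W_g^{-1}$ and their first two derivatives are bounded in $L_4$, and so is $y_g$.
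\item[A.8)] For each $\epsilon>0$ there is $c_0>0$ such that, for every $\gamma$,
\[
\liminf_{G\to\infty}\ \inf_{|\theta-\theta^0|\ge\epsilon}\E\{Q_G(\theta,\gamma)-Q_G(\theta^0,\gamma)\}>c_0.
\]
\end{itemize}

\noindent\textbf{Remark.} LWW omit the term $Q_G(\theta^0,\gamma)$ in A.8), but without it the condition does not identify $\theta^0$. The bound on $\E\bar\Lambda$ is the sense in which their Appendix uses Lipschitz continuity. Since $\overline\alpha$ is at most one and nonincreasing in $r$, we may and do assume the same of $\hat\alpha$.

\begin{theorem}[Consistency]\label{consistent}
Under A.1)--A.5) and A.8), $\hat\theta\to_p\theta^0$.
\end{theorem}

The limit distribution requires some further assumptions.
\begin{itemize}
\item[A.9)] $(\theta^0,\gamma^0)$ is interior to $\Theta\times\Gamma$, and $\hat\gamma-\gamma^0=O_p(G^{-1/2})$.
\item[A.10)] The eigenvalues of $\E\{K_g\nabla m_g(\theta^0)\}$ are bounded below by a positive constant, and $H_\infty=\lim\E H_G(\theta^0,\gamma^0)$ exists.
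\item[A.11)] $S_G(\hat\theta,\hat\gamma)=o_p(G^{-1/2})$, and $AS_\infty=\lim\Var\{\sqrt G\,S_G(\theta^0,\gamma^0)\}$ exists and is positive definite. For some $\delta>0$ and $r'>2+\delta$, we have $\|K_g\|_4+\|K_gu_g\|_{r'}\le C$ and
\begin{equation}\label{printed}
\sum_{r\ge1}r^{d\tau^*+d-1}\hat\alpha(r)^{\delta/(2+\delta)}<\infty,\qquad\tau^*=\frac{\delta\tau}{4+2\delta}.
\end{equation}
\item[A.12)] $\hat\alpha(r)=o(r^{-d(2\tau+1)})$.
\end{itemize}

\noindent\textbf{Remark.} A.9) relaxes the rate $o_p(G^{-1/2})$ of LWW. In A.11) they print $S_G(\hat\theta,\hat\gamma)=o_p(1)$, but their expansion discards this term after multiplying it by $\sqrt G$. The two moment bounds are those used in their Lemma 2 and their CLT step. Both follow from H\"older's inequality when the moment order in their A.5) exceeds $4(2+\delta)$.

\medskip
\noindent\textbf{Remark.} A.12) is not in the list of LWW, but it follows from the mixing condition of the CLT they cite. That condition is \eqref{printed} with the two denominators exchanged:
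\begin{equation}\label{JP}
\sum_{r\ge1}r^{d\delta\tau/(2+\delta)+d-1}\hat\alpha(r)^{\delta/(4+2\delta)}<\infty.
\end{equation}
We quote \eqref{JP} only for comparison. If $f\ge0$ is nonincreasing and $\sum r^{a-1}f(r)<\infty$, then $f(r)=o(r^{-a})$. Thus \eqref{JP} gives $\hat\alpha(r)=o(r^{-d(2\tau+2+4/\delta)})$, and it implies both \eqref{printed} and A.12). In the same way, \eqref{printed} gives
\begin{equation}\label{rate}
\hat\alpha(r)=o\bigl(r^{-d(1+\tau/2+2/\delta)}\bigr).
\end{equation}
So \eqref{printed} alone implies A.12) when $3\delta\tau\le4$, and in particular when $\tau=0$.

\begin{theorem}[Normality]\label{normal}
Under A.1)--A.5) and A.8)--A.12),
\[
\sqrt G\,AV^{-1/2}(\hat\theta-\theta^0)\Rightarrow N(0,I_p),\qquad AV=H_\infty^{-1}AS_\infty H_\infty^{-1}.
\]
The same holds, without A.8), for any consistent estimator that satisfies A.11).
\end{theorem}

The last sentence covers consistent roots of $S_G(\cdot,\hat\gamma)$. The inverses in $AV$ are missing from the statement in LWW, although they appear in their variance estimator.

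\subsection{The printed mixing rate}

Some condition beyond \eqref{printed} is unavoidable.

\begin{proposition}\label{counter}
For all $d$, $\delta$ and $\tau$ with $\tau^*>1$, there is a model with $\hat\alpha(r)=O(r^{-d\tau})$ that satisfies every assumption except A.12), and in which $\sqrt G(\hat\theta-\theta^0)$ has a nonnormal limit.
\end{proposition}

It is enough to replace this $O$ by $o$.

\begin{theorem}\label{sharp}
Theorem \ref{normal} remains true if A.12) is weakened to $\hat\alpha(r)=o(r^{-d\tau})$.
\end{theorem}

By \eqref{rate}, the weakened condition is automatic when $\tau^*\le1$. Hence the printed rate \eqref{printed} suffices by itself if and only if $\tau^*\le1$.

\section{Appendix}

\subsection{Some useful lemmas}\label{lemmas}

Throughout, A.1) and A.2) are in force. We use the covariance inequality of Ibragimov (1962) and Davydov (1968): if $\xi$ is $\mathcal{A}$-measurable, $\zeta$ is $\mathcal{B}$-measurable and $2<a\le\infty$, then
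\begin{equation}\label{cov}
|\Cov(\xi,\zeta)|\le C\alpha(\mathcal{A},\mathcal{B})^{1-2/a}\|\xi\|_a\|\zeta\|_a.
\end{equation}

The open unit cubes centered at the sites are disjoint. Comparing volumes, at most $C(k+1)^{d-1}$ sites have distance in $[k,k+1)$ from a given group, and at most $Cr^d$ sites lie within distance $r\ge1$ of it. Since groups are disjoint, the same counts hold for groups. Consequently, if $r=\rho(U,V)\ge4s$, then
\begin{equation}\label{mix}
\alpha(\F_U(s),\F_V(s))\le C(|U|+|V|)^\tau s^{d\tau}\hat\alpha(r/2).
\end{equation}
By monotonicity, the mixing series in A.2) and \eqref{printed} still converge with $\hat\alpha(r/2)$ in place of $\hat\alpha(r)$.

For a real array $X$, put
\[
T(X)=G^{-1/2}\sum_g(X_g-\E X_g),\qquad [X]=\sup_G\|T(X)\|_2.
\]
Note that $[\,\cdot\,]$ satisfies the triangle inequality.

\begin{lemma}\label{norm}
Under \eqref{printed}, every $s$-local array satisfies
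\[
[X]\le C\Bigl(s^d\sup_{G,g}\|X_g\|_2+\sup_{G,g}\|X_g\|_{2+\delta}\Bigr),
\]
where $C$ depends on neither $s$ nor $X$.
\end{lemma}

\begin{proof}
Fix $g$. For the at most $Cs^{2d}$ groups $h$ with $\rho(g,h)<4s^2$, bound $\Cov(X_g,X_h)$ by Cauchy--Schwarz. If $r=\rho(g,h)\ge4s^2$, then $s^{d\tau}\le r^{d\tau/2}$, so \eqref{cov} and \eqref{mix} give
\[
|\Cov(X_g,X_h)|\le Cr^{d\tau^*}\hat\alpha(r/2)^{\delta/(2+\delta)}\|X_g\|_{2+\delta}\|X_h\|_{2+\delta}.
\]
These coefficients have a bounded sum over $h$ by \eqref{printed}. Now average over $g$.
\end{proof}

\begin{lemma}\label{bounded}
Let $X$ be centered, uniformly bounded and $s$-local. Constants may depend on $s$ and on the bound. For a set $U$ of groups, write $X_U=\sum_{g\in U}X_g$.
\begin{itemize}
\item[(i)] $\sum_h|\E X_gX_h|\le C$, and hence $\E X_U^2\le C|U|$.
\item[(ii)] If a matrix $(a_{gh})$ has bounded entries, of which at most $N$ in each row and column are nonzero, then $\Var(\sum_{g,h\in U}a_{gh}X_gX_h)\le CN^2|U|$.
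\item[(iii)] Let $T=T(X)$ and $\sigma^2=\E T^2$. Under A.12), $\E e^{\ii T}-e^{-\sigma^2/2}\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $b(r)=1$ for $r<4s$ and $b(r)=\hat\alpha(r/2)$ otherwise, and write $b_{gh}=b(\rho(g,h))$. By A.2), $\sum_hb_{gh}\le C$, and the part of this sum with $\rho(g,h)>R$ tends to zero uniformly as $R\to\infty$. By \eqref{cov} and \eqref{mix},
\[
|\E X_gX_h|\le Cb_{gh},\qquad
|\Cov(X_gX_h,X_{g'}X_{h'})|\le C(b_{gg'}+b_{gh'}+b_{hg'}+b_{hh'}).
\]
The first bound gives (i). The second gives (ii): once the two indices of a $b$ are fixed, the other two can be chosen in at most $N^2$ ways.

For (iii), let $\phi(t)=\E e^{\ii tT}$. Differentiating $e^{\sigma^2t^2/2}\phi(t)$ gives
\[
\phi(1)-e^{-\sigma^2/2}=\ii\int_0^1e^{-\sigma^2(1-t^2)/2}\,\E\{(T-\ii t\sigma^2)e^{\ii tT}\}\,dt.
\]
Since $\sigma\le C$, by dominated convergence it suffices to show, for each fixed $t$, that
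\begin{equation}\label{stein}
\E\{(T-\ii t\sigma^2)e^{\ii tT}\}\to0.
\end{equation}
Fix $\eta>0$, define $R$ by $R^d=\eta\sqrt G$, and write $g\sim h$ if $\rho(g,h)\le R$. For large $G$, each group has at most $C\eta\sqrt G$ such neighbors. Put
\[
T_g=G^{-1/2}\sum_{h:\,h\sim g}X_h,\qquad \hat\sigma^2=G^{-1/2}\sum_gX_gT_g.
\]
We have $\E\hat\sigma^2-\sigma^2\to0$ because $R\to\infty$, and $\Var\hat\sigma^2\le C\eta^2$ by (ii). Also $|e^{\ii tT}-e^{\ii t(T-T_g)}-\ii tT_ge^{\ii tT}|\le t^2T_g^2/2$. Multiplying by $G^{-1/2}X_g$ and summing,
\begin{align*}
\bigl|\E\{(T-\ii t\hat\sigma^2)e^{\ii tT}\}\bigr|
&\le G^{-1/2}\sum_g\Bigl(\bigl|\E X_ge^{\ii t(T-T_g)}\bigr|+C\,\E T_g^2\Bigr)\\
&\le CG^{\tau+1/2}\hat\alpha(R/2)+C\eta.
\end{align*}
Here we used \eqref{cov} and \eqref{mix} for the first term and (i) for the second. The first term tends to zero by A.12). So the left side of \eqref{stein} has modulus at most $C\eta+o(1)$, and $\eta$ is arbitrary.
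\end{proof}

\begin{lemma}\label{lln}
Assume A.5), fix $(\theta,\gamma)$, and let $F_g$ be an entry of $q_g$, $h_g$ or $\nabla_\gamma s_g$. Then $G^{-1}\sum_g(F_g-\E F_g)\to0$ in $L_1$.
\end{lemma}

\begin{proof}
$F_g$ is a sum of a fixed number of products of three factors. Each factor is bounded in $L_4$ and is either a function of $x_g$ or a response $y_i$. Replace each $y_i$ by $\E(y_i\mid\F_i(s))$. By H\"older's inequality, this changes $F_g$ by at most $C\psi(s)$ in $L_1$, and the result is $s$-local and bounded in $L_{4/3}$. Truncating it at level $M$ costs at most $CM^{-1/3}$ in $L_1$. By Lemma \ref{bounded}(i), the centered average of the truncated variables tends to zero in $L_2$. Now let $s,M\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{consistent}}

The function $\Delta(\theta,\gamma)=Q_G(\theta,\gamma)-Q_G(\theta^0,\gamma)$ is $2\bar\Lambda$-Lipschitz, and $\Delta(\hat\theta,\hat\gamma)\le0$. Take a finite $\eta$-net in the compact set $\{\theta\in\Theta:|\theta-\theta^0|\ge\epsilon\}\times\Gamma$. By A.8) and Lemma \ref{lln}, $\Delta>c_0$ on the net with probability tending to one. On this event, $|\hat\theta-\theta^0|\ge\epsilon$ forces $2\eta\bar\Lambda\ge c_0$. Markov's inequality gives $\limsup P(|\hat\theta-\theta^0|\ge\epsilon)\le C\eta/c_0$, and $\eta$ is arbitrary. \qed

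\subsection{Proof of Theorem \ref{normal}}\label{proofnormal}

\subsubsection{Step 1: Expansion}

With probability tending to one, $(\hat\theta,\hat\gamma)$ lies in a ball around $(\theta^0,\gamma^0)$ contained in $\Theta\times\Gamma$. Then
\[
S_G(\hat\theta,\hat\gamma)=S_G(\theta^0,\hat\gamma)+\tilde H(\hat\theta-\theta^0),\qquad
\tilde H=\int_0^1H_G(\theta^0+t(\hat\theta-\theta^0),\hat\gamma)\,dt.
\]
By A.4) and consistency, $\tilde H-H_G(\theta^0,\gamma^0)=o_p(1)$, so $\tilde H\to_pH_\infty$ by Lemma \ref{lln}.

Terms that are linear in $u_g$, with coefficients depending only on $x_g$, have mean zero. At the true value, therefore, $\E h_g=-\E\{K_g\nabla m_g(\theta^0)\}$ and $\E\nabla_\gamma s_g=0$. Thus $H_\infty$ is symmetric and negative definite by A.10), and $\nabla_\gamma S_G(\theta^0,\gamma^0)=o_p(1)$ by Lemma \ref{lln}. By A.5), $\sup_\gamma|\nabla_\gamma^2S_G(\theta^0,\gamma)|$ has bounded mean. Taylor's formula and A.9) now give $S_G(\theta^0,\hat\gamma)=S_G(\theta^0,\gamma^0)+o_p(G^{-1/2})$. Together with A.11), this yields
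\begin{equation}\label{linear}
\sqrt G(\hat\theta-\theta^0)=-\{H_\infty^{-1}+o_p(1)\}\{\sqrt G\,S_G(\theta^0,\gamma^0)+o_p(1)\}.
\end{equation}

\subsubsection{Step 2: Central limit theorem}

Fix $a\in\mathbb{R}^p$ and let $Z_g=a^\top K_gu_g$, so that $T(Z)=\sqrt G\,a^\top S_G(\theta^0,\gamma^0)$. Define
\[
\omega(s)=\sup_{G,g}\|Z_g-\E(Z_g\mid\F_g(s))\|_2.
\]
Conditional expectation is the best $L_2$ approximation, so $\omega$ is nonincreasing. For the same reason $\omega(s)\le C\psi(s)$: replace each $y_i$ in $Z_g$ by $\E(y_i\mid\F_i(s))$ and use $\|K_g\|_4\le C$. Hence $\sum_k2^{kd}\omega(2^k)<\infty$ by A.2) and Cauchy condensation.

Put $Z_g^k=\E(Z_g\mid\F_g(2^k))$. The array $Z^{k+1}-Z^k$ is $2^{k+1}$-local. Its entries have $L_2$ norm at most $\omega(2^k)\le C2^{-kd}$ and $L_{r'}$ norm at most $C$. By interpolation, their $L_{2+\delta}$ norm is at most $C2^{-ck}$ for some $c>0$. Since $Z_g^k\to Z_g$ in $L_2$, Lemma \ref{norm} gives
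\[
[Z-Z^k]\le\sum_{j\ge k}[Z^{j+1}-Z^j]\le C\sum_{j\ge k}\{2^{jd}\omega(2^j)+2^{-cj}\}\to0\qquad(k\to\infty).
\]
For fixed $k$, let $X_g=Z_g^k\ind\{|Z_g^k|\le M\}$. Then $\|Z_g^k-X_g\|_{2+\delta}\le CM^{1-r'/(2+\delta)}$, so Lemma \ref{norm} also gives $[Z^k-X]\to0$ as $M\to\infty$.

Thus, for every $\eta>0$, there is a bounded local array $X$ with $[Z-X]\le\eta$, and we may center it. The functions $e^{\ii x}$ and $e^{-x^2/2}$ are $1$-Lipschitz, so Lemma \ref{bounded}(iii) yields
\[
\limsup_{G\to\infty}\bigl|\E e^{\ii T(Z)}-e^{-\|T(Z)\|_2^2/2}\bigr|\le2\eta.
\]
As $\|T(Z)\|_2^2\to a^\top AS_\infty a$, and $\eta$ and $a$ are arbitrary, L\'evy's continuity theorem gives $\sqrt G\,S_G(\theta^0,\gamma^0)\Rightarrow N(0,AS_\infty)$. The theorem follows from \eqref{linear}. \qed

\subsection{Proof of Proposition \ref{counter}}

The example is in the spirit of the tuplewise independent counterexamples to the CLT; see Bradley and Pruss (2009). Note that $\tau^*>1$ implies $\tau>2$. Fix an integer $k\ge2\tau$. Choose a nonzero step function $f$ with $|f|\le1$ that is orthogonal, under $N(0,1)$, to all polynomials of degree less than $k$. This is possible because it imposes $k$ linear conditions on the heights of $k+1$ steps.

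Let $D_n$ consist of $n$ points of $2\mathbb{Z}^d$ with diameter at most $2n^{1/d}$. Give $(y_i)$ the density $1+f(n^{-1/2}\sum_iy_i)$ with respect to $N(0,I_n)$. Take $L=1$, $x_i=1$, $\varepsilon_i=(1,y_i)$, $m_g(\theta)=\theta$, $W_g=1$, $\Theta=\Gamma=[-1,1]$ and $\theta^0=\gamma^0=\hat\gamma=0$.

For every $n$, the variable $\sqrt n\,\bar y$ has density $1+f$ with respect to $N(0,1)$. It has mean zero and variance one, and is not normal. With probability tending to one, $\hat\theta=\bar y$ and $S_G(\hat\theta,\hat\gamma)=0$. The $y_i$ are centered by exchangeability, and have bounded moments of every order because the joint density is at most $2$. Also $\psi=0$, $H_\infty=-1$, $AS_\infty=1$, and the expectation in A.8) equals $\theta^2$. Only the mixing conditions remain to be checked.

Any $w$ of the $y_i$ have density $1+f_w(z)$ with respect to $N(0,I_w)$, where $z$ is their sum divided by $\sqrt w$ and
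\[
f_w(z)=\E f\bigl(\lambda z+\sqrt{1-\lambda^2}\,\xi\bigr),\qquad\lambda=\sqrt{w/n},\quad\xi\sim N(0,1).
\]
By Mehler's formula, this averaging multiplies the $j$th Hermite polynomial by $\lambda^j$. So the Gaussian $L_2$ norm of $f_w$ is at most $\lambda^k\le(w/n)^\tau$. Every event determined by these $w$ variables therefore has probability within $(w/n)^\tau$ of its probability under $N(0,I_w)$. Two nonempty sets of sites at distance at least $r>0$ are disjoint, and exist only if $r\le2n^{1/d}$. Hence
\[
\overline\alpha(u,v,r)\le3(u+v)^\tau(2/r)^{d\tau}.
\]
The mixing series in A.2) converges because $\tau>1$. The series \eqref{printed} is at most $C\sum_rr^{d-1-d\tau^*}$, which converges because $\tau^*>1$. \qed

\subsection{Proof of Theorem \ref{sharp}}

A.12) was used only to obtain \eqref{stein}. We prove \eqref{stein} again under the weaker condition, with $X$ and $b$ as in Lemma \ref{bounded}. We need one more published fact: \eqref{cov} with $a=\infty$ holds for variables in a separable Hilbert space, with covariance $\E\langle\xi,\zeta\rangle-\langle\E\xi,\E\zeta\rangle$ and an absolute constant (Dehling and Philipp (1982)).

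\subsubsection{Step 1: Quadratic forms}

Let $1\le w\le m$. Call $\Pi=\sum_cX_{U_c}X_{V_c}$ a \emph{$(w,m)$-form} if each set $U_c,V_c$ has at most $Cw$ elements, at most $Cm$ groups occur, and each group occurs in at most $C$ sets. The terms of each $X_{U_c}$ and $X_{V_c}$ may carry bounded nonrandom weights. We claim that, for some $\nu\in(1,4/3]$ and uniformly over such forms,
\begin{equation}\label{form}
\|\Pi-\E\Pi\|_\nu\le C\sqrt{mw}+o(m)\qquad(w\to\infty).
\end{equation}

\emph{Fourth cumulants.} Put $\beta=\min(2,1+\tau/2+2/\delta)$, so that $b(r)=o(r^{-d\beta})$ by \eqref{rate}. For a quadruple of groups, let $r$ be the largest distance between the two parts over all splits of the quadruple. Applying \eqref{cov} and \eqref{mix} across that split bounds the joint cumulant of the four variables by $Cb(r)$. The quadruple is connected by links of length at most $r$. Hence the absolute fourth cumulants among $Cm$ groups sum to at most
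\[
Cm\sum_{j\ge0}\min(2^{jd},m)^3\,b(2^{j-1})=o(m^{4-\beta}).
\]
In particular $\E X_U^4\le C|U|^{4-\beta}$, also with bounded weights.

Write $\Pi=\sum a_{gh}X_gX_h$, where $|a_{gh}|\le C$ and $\sum a_{gh}^2\le Cmw$. The covariance matrix of $X$ has bounded operator norm by Lemma \ref{bounded}(i). Expanding the variance into pairings and cumulants gives $\Var\Pi\le Cmw+o(m^{4-\beta})$. This proves \eqref{form} if $\beta=2$. Assume from now on that $\beta<2$. Then $\tau+2-2\beta=-4/\delta<0$, and so $\tau<\beta$.

\emph{Separated forms.} Call $\Pi$ separated if $\rho(\bigcup U_c,\bigcup V_c)\ge w^{1/d}\ge4s$. For such a form let $k=\min(m/w,w^\kappa)$, with $\kappa>0$ chosen below. Divide the indices $c$ into at most $Cm/(kw)$ batches, each with $\sum(|U_c|+|V_c|)\le Ckw$. A batch contributes $kw\langle\xi,\zeta\rangle$ to $\Pi$, where $\xi=(kw)^{-1/2}(X_{U_c})_c$ and $\zeta=(kw)^{-1/2}(X_{V_c})_c$. Lemma \ref{bounded}(i), the fourth moment bound and Minkowski's inequality give
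\[
\E|\xi|^2\le C,\qquad\lambda_{\max}(\E\xi\xi^\top)\le C/k,\qquad\E|\xi|^4\le Cw^{2-\beta},
\]
and likewise for $\zeta$. By \eqref{mix}, the mixing coefficient of $\xi$ and $\zeta$ is $\alpha\le Ck^\tau w^{\tau-\beta}$.

Apply the Hilbert space inequality to $\xi\xi^\top\ind\{|\xi|\le k\}$ and $\zeta\zeta^\top\ind\{|\zeta|\le k\}$, and apply \eqref{cov} with $a=4/\nu$ to the tails. This gives
\begin{align*}
\E\bigl[\langle\xi,\zeta\rangle^2\ind\{|\xi|,|\zeta|\le k\}\bigr]&\le C/k+C\alpha k^4,\\
\E\bigl[|\xi|^\nu|\zeta|^\nu(\ind\{|\xi|>k\}+\ind\{|\zeta|>k\})\bigr]&\le Ck^{\nu-2}+C\alpha^{1-\nu/2}w^{(2-\beta)\nu/2}.
\end{align*}
At $\nu=1$ and $\kappa=0$, the last terms on the right are $O(w^{\tau-\beta})$ and $O(w^{-2/\delta})$. We can therefore fix $\nu\in(1,4/3]$ and $\kappa>0$ so that both are at most $Cw^{-\kappa}\le C/k$. Then $\|\langle\xi,\zeta\rangle\|_\nu\le Ck^{-1/2}$. Summing over batches, every separated form satisfies
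\begin{equation}\label{separated}
\|\Pi\|_\nu\le C\sqrt{mw}+Cmw^{-\kappa/2}.
\end{equation}

\emph{General forms.} We use random selection, a standard decoupling device (de la Pe\~na and Gin\'e (1999)). Let $\mathcal{C}_j(g)$ be the set of dyadic cubes of side $2^j$ within distance $2^j$ of $B_g$; it has boundedly many elements. Put $\chi_j(g,h)=\ind\{\mathcal{C}_j(g)\cap\mathcal{C}_j(h)=\emptyset\}$ and $\Pi_j=\sum a_{gh}\chi_j(g,h)X_gX_h$.

Color the cubes of side $2^j$ red or blue by independent fair coins. Then $\chi_j(g,h)$ is the average over colorings of
\[
2^{|\mathcal{C}_j(g)|}\ind\{\mathcal{C}_j(g)\text{ is all red}\}\cdot2^{|\mathcal{C}_j(h)|}\ind\{\mathcal{C}_j(h)\text{ is all blue}\}.
\]
An all-red group and an all-blue group are more than $2^j$ apart. Fix $j_0$ with $2^{j_0}\ge4s$, and let $J$ be the largest integer with $2^{Jd}\le w$; for large $w$ we have $J\ge j_0$. Then $\Pi_J$ is an average of separated $(2^{Jd},m)$-forms.

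Passing to parent cubes shows that $\chi_{j+1}\le\chi_j$. By inclusion--exclusion over nonempty sets $I$ of cubes,
\[
(\chi_j-\chi_{j+1})(g,h)=\chi_j(g,h)\sum_I(-1)^{|I|+1}\ind\{I\subseteq\mathcal{C}_{j+1}(g)\}\ind\{I\subseteq\mathcal{C}_{j+1}(h)\}.
\]
Each $I$ selects at most $C2^{jd}$ groups, and each group is selected by boundedly many $I$. So for $j\ge j_0$ the difference $\Pi_j-\Pi_{j+1}$ is an average of separated $(2^{jd},m)$-forms, indexed by the pairs $(c,I)$. Summing \eqref{separated} over $j_0\le j\le J$ gives
\[
\|\Pi_{j_0}\|_\nu\le C\sqrt{mw}+Cm2^{-j_0d\kappa/2}.
\]
Finally, $\Pi-\Pi_{j_0}$ involves only pairs at distance at most $3\cdot2^{j_0}$. For fixed $j_0$ its variance is $O(m)$ by Lemma \ref{bounded}(ii). Since $j_0$ can be taken arbitrarily large, \eqref{form} follows.

\subsubsection{Step 2: Induction over the sites of a group}

Write $T_U=G^{-1/2}X_U$. For fixed $\eta\in(0,1]$ and large $G$, applying \eqref{form} to $X_U^2$ with $w=m=\eta G$ gives
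\begin{equation}\label{moment}
\|T_U\|_{2\nu}\le C\sqrt\eta\qquad\text{whenever }|U|\le C\eta G.
\end{equation}
Number the sites of each group from $1$ to $L$. Say that two sequences of sets $U,V$ are \emph{$l$-separated} if, for some $\epsilon>0$, the sites numbered above $l$ in the groups of $U$ are at distance at least $\epsilon G^{1/d}$ from all sites in the groups of $V$. We show by induction on $l$ that such sequences satisfy
\begin{equation}\label{induct}
\E\bigl[\{T_U-\ii t\,\E(T_UT_V)\}e^{\ii tT_V}\bigr]\to0.
\end{equation}
For $l=L$ there is no restriction, and taking all groups for $U$ and $V$ gives \eqref{stein}.

For $l=0$, we have $\E T_UT_V\to0$ because the tails of $\sum_hb_{gh}$ vanish uniformly. Also $\E T_Ue^{\ii tT_V}\to0$ by \eqref{cov}, \eqref{mix} and \eqref{moment}, since the hypothesis of the theorem gives $G^\tau\hat\alpha(\epsilon G^{1/d}/2)\to0$.

For $l\ge1$, fix $\eta$ and tile $\mathbb{R}^d$ by cubes of side $R=(\eta G)^{1/d}$. For a cube $c$, let $U_c$ contain the groups of $U$ whose $l$th site lies in $c$. Let $V_c$ contain the groups of $V$ with a site within distance $R$ of $c$. These sets have at most $C\eta G$ elements, and each group lies in boundedly many of them. By merging cubes we keep both properties and reduce the number of indices $c$ to at most $C/\eta$. The $U_c$ partition $U$, and each pair $U_c$, $V\setminus V_c$ is $(l-1)$-separated.

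Since $|1-e^{-\ii x}-\ii x|\le C|x|^{2\nu-1}$, H\"older's inequality and \eqref{moment} give
\[
\E T_{U_c}e^{\ii tT_V}=\E T_{U_c}e^{\ii tT_{V\setminus V_c}}+\ii t\,\E T_{U_c}T_{V_c}e^{\ii tT_V}+O(\eta^\nu).
\]
By Lemma \ref{bounded}(i), $|\E T_{U_c}T_{V\setminus V_c}|\le C\eta$ and $\|T_{V_c}\|_2\le C\sqrt\eta$. By the induction hypothesis, the first term on the right therefore equals
\[
\ii t\,\E(T_{U_c}T_{V\setminus V_c})\,\E e^{\ii tT_V}+O(\eta^{3/2})+o(1).
\]
Now sum over $c$. By \eqref{form} with $w=\eta G$ and $m=G$, replacing $\sum_cT_{U_c}T_{V_c}$ by its mean costs $O(\sqrt\eta)+o(1)$. The left side of \eqref{induct} is thus $O(\eta^{\nu-1})+o(1)$. Letting $\eta\to0$ completes the induction. \qed

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Bolthausen, E. (1982). On the central limit theorem for stationary mixing random fields. \emph{Annals of Probability} 10, 1047--1050.

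Bradley, R. C. and A. R. Pruss (2009). A strictly stationary, $N$-tuplewise independent counterexample to the central limit theorem. \emph{Stochastic Processes and their Applications} 119, 3300--3318.

Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. \emph{Theory of Probability and its Applications} 13, 691--696.

Dehling, H. and W. Philipp (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. \emph{Annals of Probability} 10, 689--701.

de la Pe\~na, V. H. and E. Gin\'e (1999). \emph{Decoupling: From Dependence to Independence}. Springer.

Gourieroux, C., A. Monfort and A. Trognon (1984). Pseudo maximum likelihood methods: theory. \emph{Econometrica} 52, 681--700.

Ibragimov, I. A. (1962). Some limit theorems for stationary processes. \emph{Theory of Probability and its Applications} 7, 349--382.

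Jenish, N. and I. R. Prucha (2009). Central limit theorems and uniform laws of large numbers for arrays of random fields. \emph{Journal of Econometrics} 150, 86--98.

Jenish, N. and I. R. Prucha (2012). On spatial processes and asymptotic inference under near-epoch dependence. \emph{Journal of Econometrics} 170, 178--190.

Kojevnikov, D., V. Marmer and K. Song (2021). Limit theorems for network dependent random variables. \emph{Journal of Econometrics} 222, 882--908.

Liang, K.-Y. and S. L. Zeger (1986). Longitudinal data analysis using generalized linear models. \emph{Biometrika} 73, 13--22.

Lu, Chao, X.-J. Wang and Z.-S. Zhang (2026). Berry--Esseen bounds for $L_p(d)$-near-epoch dependent random variables and their applications. arXiv:2612.37251.

Lu, Cuicui, W. Wang and J. M. Wooldridge (2018). Using generalized estimating equations to estimate nonlinear models with spatial data. arXiv:1810.05855.

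McLeish, D. L. (1975). A maximal inequality and dependent strong laws. \emph{Annals of Probability} 3, 829--839.

Newey, W. K. and D. McFadden (1994). Large sample estimation and hypothesis testing. \emph{Handbook of Econometrics} 4, 2111--2245.

Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. \emph{Proceedings of the Sixth Berkeley Symposium} 2, 583--602.

Tikhomirov, A. N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. \emph{Theory of Probability and its Applications} 25, 790--809.

Wang, W., J. M. Wooldridge, M. Xu, C. Lu and C. Zheng (2024). Using generalized estimating equations to estimate nonlinear models with spatial data. \emph{Econometric Reviews}, published online.

\endgroup
\end{document}
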